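# The Analytic Koopman Spectrum of One Polynomial System Can Be Σ¹₁-Complete: Limits of Dictionary Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric Subspace Decomposition finds the Koopman eigenfunctions in the span of a given dictionary. This paper asks whether enlarging or training the dictionary can eventually reveal every eigenvalue. For exact eigenfunctions that are real-analytic on the whole state space $\mathbb R^n$, the answer is negative. We construct one polynomial map with rational coefficients whose set of rational Koopman eigenvalues is $\Sigma^1_1$-complete, the highest complexity possible. No algorithm identifies this set, even if it may take any finite number of nested limits. Moreover, every computable catalogue of analytic dictionaries with real parameters misses infinitely many eigenvalues that have entire eigenfunctions. The dimension and degree of the map are finite but are not estimated.

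## I. Introduction

A Koopman eigenfunction gives an exact linear law for part of a nonlinear system. Haseli and Cortés [1] showed how to extract such laws from a finite dictionary by Symmetric Subspace Decomposition (SSD). Since the dictionary may contain none of interest, they proposed, as future work, expanding it until nontrivial invariant subspaces appear. One would hope that a sufficiently thorough expansion finds every eigenvalue in the limit, even without a stopping rule. We show that this can fail for a polynomial system that is known exactly.

*Literature Review:* Successors of SSD prune a fixed dictionary to a prescribed accuracy [2], [3], while dictionary learning optimizes over parametrized functions [4]. Convergence guarantees typically involve nested limits, first in the data and then in the dictionary [5]. Colbrook, Mezić and Stepanenko [6] prove that one limit is in general insufficient for $L^2$ spectra, and give algorithms that use several. Sorg [7] obtains a hierarchy of decision problems from quantified questions about $L^\infty$ point spectra. These lower bounds range over classes of maps supplied as input. Undecidable questions about the orbits of a fixed system are also known [8], [9], but undecidability alone is compatible with convergence in one limit. For general operators on Banach spaces, Kaufman [10] realized bounded Suslin sets as point spectra. We know of no earlier result that rules out every finite number of limits for the Koopman spectrum of one polynomial system.

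Several ingredients of the proof have precedents. Section IV uses the correspondence between filtrations and toric vector bundles, due to Klyachko (see [12]). Merging many vector fields into one system is in the spirit of Derksen [13]. The space in Section V is a dehomogenized piece of Roberts' counterexample to Hilbert's fourteenth problem [11]. Section VI encodes Diophantine equations by Euler operators, as in [14], and expresses derivatives through unknowns with restricted variables, as in the study of Artin approximation with constraints [15]. Replacing infinite branching by unbounded waiting is a standard device in computability, see [16].

*Statement of Contributions:* For every $\Sigma^1_1$ set $H$, we construct a polynomial map on $\mathbb R^n$ with rational coefficients and a computable sequence of rationals $\lambda_a$. If $a\in H$, then $\lambda_a$ has an entire eigenfunction. If $a\notin H$, then it has no real-analytic eigenfunction. We prove a matching upper bound and deduce the two impossibility results in the abstract.

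## II. Preliminaries

We write $\mathbb N$ and $\mathbb N_0$ for the positive and nonnegative integers, and $\mathbf 1$ for a vector of ones. The norm of a polynomial is the sum of the absolute values of its coefficients. The constant $C$ may change from line to line.

### A. Koopman Operator

The Koopman operator of a polynomial map $T:\mathbb R^n\to\mathbb R^n$ is $\mathcal Kf=f\circ T$. A function $f:\mathbb R^n\to\mathbb C$ is *analytic* if it is real-analytic on all of $\mathbb R^n$, and *entire* if it extends holomorphically to $\mathbb C^n$. We set
$$\operatorname{Sp}(T)=\{\lambda:\ \mathcal Kf=\lambda f\text{ for some analytic }f\ne0\}.$$

### B. Computability

A set of integers or rationals is *arithmetical* if it is defined from a decidable relation by finitely many integer quantifiers. It is $\Sigma^1_1$ if one leading existential quantifier over infinite integer sequences is also allowed. A $\Sigma^1_1$ set is *complete* if every $\Sigma^1_1$ set is its preimage under a computable map. A *tree* is a set of finite words over $\mathbb N_0$ that is closed under prefixes. We use two classical facts.

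**(F1)** [17, Ch. 16] For every $\Sigma^1_1$ set $H\subseteq\mathbb N_0$, there are trees $\mathcal T_s$, decidable uniformly in $s$, such that $s\in H$ if and only if $\mathcal T_s$ has an infinite branch. Complete $\Sigma^1_1$ sets exist and are not arithmetical.

**(F2)** [18] For every decidable $D\subseteq\mathbb N_0^k$, there is an integer polynomial $P$ such that $u\in D$ if and only if $P(u,y)=0$ for some $y\in\mathbb N_0^l$.

## III. Problem Statement

A *computable catalogue* is a sequence of continuous functions $F_j:[0,1]^j\times\mathbb R^n\to\mathbb C$, with each $F_j(\theta,\cdot)$ analytic, that one algorithm can evaluate to any precision. By enumerating architectures and parameter bounds, a single catalogue can contain all finite linear combinations of monomials, Fourier modes, Gaussians and tanh networks, with arbitrary real parameters.

Given a polynomial map $T$ with rational coefficients, we ask:

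(a) Does some computable catalogue contain an eigenfunction for each eigenvalue?

(b) Can an algorithm decide whether a rational number is an eigenvalue, if it is allowed finitely many nested limits?

The limits in (b) may concern the number of snapshots, the dictionary size, a tolerance, or any other parameter. Snapshots at rational points add no information, since the algorithm can compute them.

## IV. Degree Constraints and Koopman Eigenfunctions

Here we convert a class of linear problems into Koopman eigenvalue problems.

A *weighted degree* on $\mathbb R^n$ is given by a basis of rational linear forms with integer weights. The degree of a power series is the supremum of the weights of the monomials in these forms that occur in it. On polynomials, it is additive under products. For example, give weight $-1$ to a basis of the forms vanishing on a rational subspace, and weight $0$ to the remaining basis elements. The degree is then minus the order of vanishing along that subspace.

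**Definition IV.1** *(Degree System):* A degree system consists of weighted degrees $\deg_1,\dots,\deg_k$, vectors $d_1,\dots,d_\rho\in\mathbb Z^k$, and finitely many polynomials $a_{\mu\nu}\in\mathbb Q[t]$. A *solution with shift* $d\in\mathbb Z^k$ is a tuple of power series $g_1,\dots,g_\rho$ satisfying
$$\deg_i g_\nu\le (d_\nu+d)_i\quad\forall i,\nu,\qquad \sum_\nu a_{\mu\nu}g_\nu=0\quad\forall\mu .$$
The shift is zero unless specified. Analytic functions are identified with their Taylor series at the origin.

Fix a degree system with $k\geq2$. Let the forms $\ell_{il}$ and weights $\omega_{il}$ define $\deg_i$, and let $(u_{il})_l$ be the basis dual to $(\ell_{il})_l$. Choose an integer $N>\max|\omega_{il}|$. Let $\alpha_{il}\in\mathbb Z^k$ have $i$th entry $-\omega_{il}$ and all other entries $N$. Introduce variables $z=(x_i,y_{il},\eta_\nu)$ and set
$$\tau(x,y)=\sum_{i,l}x^{\alpha_{il}}y_{il}\,u_{il}.$$

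The function $\ell_{il}(\tau)$ equals $x^{\alpha_{il}}y_{il}$ plus terms of higher order in $x_i$. Hence, for a nonzero polynomial $g$, the lowest power of $x_i$ in $g(\tau)$ is $-\deg_i g$. For $c\in\mathbb Z^k$, it follows that
$$x^c g(\tau)\text{ is a polynomial}\iff \deg_i g\le c_i\ \ \forall i. \tag{1}$$

Let $V_1,\dots,V_J$ be the vector fields
$$(x_1\cdots x_k)^{N'}\sum_{i,l}\beta_{il}\,x^{-\alpha_{il}}\partial_{y_{il}},\qquad 
(x_1\cdots x_k)^{N'}\sum_\nu a_{\mu\nu}(\tau)\,x^{-d_\nu}\partial_{\eta_\nu}. \tag{2}$$
In the first family, $\beta$ runs through a rational basis of the relations $\sum\beta_{il}u_{il}=0$. In the second, $\mu$ runs through the equations. We take $N'$ so large that all coefficients are polynomials vanishing to order at least two at $z=0$.

These fields annihilate $x$ and $\tau$, and their coefficients depend only on $x$ and $\tau$. They therefore commute, and the time-one flow of $\sum\sigma_jV_j$ is $\Phi_\sigma(z)=z+\sum\sigma_jV_j(z)$.

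Choose distinct primes $q_0,\dots,q_k$ and write $q^c=\prod_{i\ge1}q_i^{c_i}$. Let $\Lambda$ multiply $x_i$ by $q_i$, $y_{il}$ by $q^{-\alpha_{il}}$, and $\eta_\nu$ by $q_0q^{-d_\nu}$. Then $\Lambda$ preserves $\tau$ and rescales each $V_j$ by a nonzero constant. Define $T$ by
$$z^+=\Phi_\sigma(\Lambda z),\qquad \sigma_j^+=4\sigma_j(1-\sigma_j). \tag{3}$$
This is a polynomial map with rational coefficients. The origin is a hyperbolic equilibrium, with Jacobian $\operatorname{diag}(\Lambda,4I)$.

**Lemma IV.2** *(Chaotic Forcing Imposes Invariance):* Let $f$ be analytic with $f\circ T=\lambda f$ and $\lambda\ne0$. Then $f$ is independent of $\sigma$, $V_jf=0$ for all $j$, and $f\circ\Lambda=\lambda f$.

*Proof:* Fix a truncation order. The $V_j$ act as commuting nilpotent operators on the finite-dimensional space of truncated Taylor series at $z=0$. Composition with $\Lambda$ acts as an invertible operator $\Lambda^*$.

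Put $\sigma_j(\theta)=(1-\cos\theta_j)/2$, so that the logistic map becomes $\theta\mapsto2\theta$. The truncated series $u(\theta)$ of $f(\cdot,\sigma(\theta))$ is smooth and periodic, and
$$\Lambda^*\exp\Big(\sum_j\sigma_j(\theta)V_j\Big)u(2\theta)=\lambda u(\theta). \tag{4}$$

We claim that every smooth periodic solution of (4), for any $\lambda\neq0$, is constant and annihilated by all $V_j$. We use induction on the least $r$ such that all $r$-fold products of the fields annihilate $u$. The case $r=0$ is trivial.

Each $V_ju$ solves (4) with another nonzero eigenvalue. By induction, it is constant and annihilated by all the fields. Thus
$$\Lambda^*u(2\theta)+\sum_j\sigma_j(\theta)\Lambda^*V_ju=\lambda u(\theta). \tag{5}$$
Comparing Fourier coefficients at $2\zeta$, for $\zeta\in\mathbb Z^J\setminus\{0\}$, gives $\Lambda^*\hat u(\zeta)=\lambda\hat u(2\zeta)$. Hence $\|\hat u(2^i\zeta)\|\ge c^i\|\hat u(\zeta)\|$ for some $c>0$. The Fourier coefficients of a smooth function decay faster than any power, so $\hat u(\zeta)=0$. Therefore $u$ is constant, and (5) gives $V_ju=0$.

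Since the truncation order is arbitrary, $\partial_\sigma f$ and $V_jf$ vanish to infinite order on $\{0\}\times(0,1)^J$. They vanish everywhere by analyticity, and the last assertion follows. ∎

**Theorem IV.3** *(Realization of Degree Systems):* Let $d\in\mathbb Z^k$ and $\lambda=q_0q^d$.

(a) If there is a nonzero entire solution with shift $d$, then (3) has an entire eigenfunction with eigenvalue $\lambda$.

(b) If $\lambda\in\operatorname{Sp}(T)$, then there is a nonzero analytic solution with shift $d$.

*Proof:* (a) Set
$$f=\sum_\nu\eta_\nu\,x^{d_\nu+d}g_\nu(\tau),$$
and expand each $g_\nu$ into homogeneous terms. By (1), each term contributes a polynomial. The series converges uniformly when all $|x_i|=R$ and $y,\eta$ are bounded. By the maximum principle, it converges uniformly on polydiscs. Thus $f$ is entire and nonzero. The fields (2) annihilate it, and $f\circ\Lambda=\lambda f$.

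(b) Apply Lemma IV.2 to an eigenfunction $f$. Then $\Lambda$ multiplies every Taylor monomial of $f$ by $q_0q^d$. By unique factorization, the monomial is linear in $\eta$, and its exponents in $y$ and $\eta$ determine those in $x$. Analytic continuation gives $f=\sum\eta_\nu f_\nu(x,y)$, where the Taylor term $f_{\nu,m}$ of degree $m$ in $y$ is a polynomial in $(x,y)$.

When all $x_i\neq0$, the first family in (2) spans the kernel of the surjection $y\mapsto\tau(x,y)$. This surjection has a right inverse with Laurent polynomial entries. Hence $f_{\nu,m}$ is a polynomial in $\tau$ and the $x_i^{\pm1}$. Its behavior under $\Lambda$ forces
$$f_{\nu,m}=x^{d_\nu+d}g_{\nu,m}(\tau)$$
for a form $g_{\nu,m}$, which satisfies the degree bounds by (1).

Let $y(t)$ be a linear right inverse of $\tau(\mathbf1,\cdot)$. The analytic functions $g_\nu(t)=f_\nu(\mathbf1,y(t))$ have Taylor terms $g_{\nu,m}$ and are not all zero. Invariance under the second family in (2) gives their equations. ∎

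## V. Two Operators on Ternary Forms

A degree system must bound every unknown in every one of its degrees. Here we show that it can nevertheless describe a variable on which some unknowns depend without bound and others do not depend at all.

Let $t\in\mathbb R^3$. For $\{i,j,k\}=\{1,2,3\}$, let $\deg_i$ give weights $1,0,-2$ to $t_i,\ t_j,\ t_j-t_k$. Exchanging $j$ and $k$ does not change this degree. The cubic
$$\delta=(t_1-t_2)(t_2-t_3)(t_3-t_1)$$
has all three degrees equal to zero. Let $A$, $B$ and $E$ be the spaces of polynomials with degrees at most $(1,0,0)$, $(0,1,0)$ and $(1,1,0)$, respectively. A subscript $m$ denotes the homogeneous part of ordinary degree $m$.

**Lemma V.1** *(Structure of $A$, $B$ and $E$):*

(a) Evaluation at $\mathbf1$ is nonzero on $A_m$, with kernel $\delta A_{m-3}$.

(b) $E=A+B=A+t_2A$ and $A\cap B=\mathbb C[\delta]$.

(c) No nonzero element of $A$ vanishes on the plane $t_2=0$.

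The same statements hold after exchanging $A$ with $B$ and $t_1$ with $t_2$.

*Proof:* On the line $t_j=t_k=1$, a polynomial $h$ has degree at most $\deg_ih$ in $t_i$. For $h\in E_m$ with $m\ge1$, put $\gamma(h)=(\partial_1h(\mathbf1),\partial_2h(\mathbf1))$. Since $\partial_3h(\mathbf 1)=0$, Euler's identity gives $mh(\mathbf1)=\gamma_1+\gamma_2$.

If $\gamma(h)=0$, then $h$ vanishes on the three lines, and by homogeneity on the three planes $t_j=t_k$. So $\delta$ divides $h$, and the quotient satisfies the same bounds. Moreover,
$$\begin{aligned}\gamma(g)&=g(\mathbf1)\,(m,0)&&(g\in A_m),\\ \gamma(g)&=g(\mathbf1)\,(0,m)&&(g\in B_m),\\ \gamma(t_2g)&=g(\mathbf1)\,(m-1,1)&&(g\in A_{m-1}).\end{aligned} \tag{6}$$

(a) The description of the kernel follows from the above. It gives $\dim A_m\le\lfloor m/3\rfloor+1$.

For the reverse inequality, the bound $\deg_i\le e$, with $e\in\{0,1\}$, excludes the monomials $t_i^ct_j^b(t_j-t_k)^a$ with $c>2a+e$. In degree $m$, there are $\sum_{a\ge0}(m-3a-e)_+$ of them. The space of all forms of degree $m$ has dimension
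$$\sum_{a\ge0}\big[(m+1-3a)_++(m-3a)_++(m-1-3a)_+\big].$$
Subtracting the conditions for $e=1,0,0$ leaves
$$\sum_{a\ge0}\big[(m+1-3a)_+-(m-3a)_+\big]=\lfloor m/3\rfloor+1.$$
Thus $\dim A_m=\dim A_{m-3}+1$, which proves (a). By symmetry, (a) also holds for $B$.

(b) By (a) and (6), $\gamma$ maps both $A_m+B_m$ and $A_m+t_2A_{m-1}$ onto $\mathbb C^2$, and it vanishes on $A_m\cap B_m$. Divide by $\delta$ and use induction on $m$.

(c) If $g\in A_m$ vanishes on the plane, then $g(\mathbf1)=g(1,0,1)=0$. Divide by $\delta$ and use induction again. ∎

Call a linear map $P:A\to A$ *realizable* if some degree system on $\mathbb R^3$ has as its polynomial solutions exactly the tuples $(g,Pg,P_1g,\dots,P_rg)$ with $g\in A$. We require its equations to be homogeneous after assigning a degree offset to each unknown. Thus $P$ and the *auxiliary maps* $P_i$ change the ordinary degree by constants. The same description then applies to formal series, and coefficientwise in any additional variables.

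**Proposition V.2** *(A Shift and a Diagonal Operator):* There are realizable maps $S,\Theta:A\to A$, commuting with multiplication by $\delta$, such that:

(a) $S^m1\in A_m$, and the polynomials $\delta^jS^m1$, for $j,m\geq 0$, form a basis of $A$.

(b) There are $b_m\in A_m$ with $\Theta b_m=(m-1)^2b_m$ such that the $\delta^jb_m$ form a basis of $A$. The auxiliary maps of $\Theta$ preserve the ordinary degree.

*Proof:* (a) Let $v=(1,2,3)$. At $t=rv$, we have $t_1=r$ and $\delta=2r^3$. So for $g\in A$ there are unique $h_0,h_1,h_2\in A\cap B$ such that $g-h_0-t_1h_1-t_1^2h_2$ vanishes on $\mathbb Rv$. Set $\Pi g=h_0$. This is a projection onto $\mathbb C[\delta]$.

By Lemma V.1(b), there is a unique $g_1\in A$ with $t_2g-g_1\in B$ and $\Pi g_1=0$. Define
$$Sg=g_1+t_1\Pi g.$$
Then $S1=t_1$. For $g\in A_m$ with $m\ge1$, (6) gives $(Sg)(\mathbf1)=\frac m{m+1}g(\mathbf1)$. Hence $(S^m1)(\mathbf1)\neq0$, and Lemma V.1(a) gives the basis.

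(b) By Lemma V.1(b),(c), each $g\in A$ agrees on $t_1=0$ with a unique $g'\in B$. In turn, $g'$ agrees on $t_2=0$ with a unique $\Theta g\in A$. For $g\in A_m$, (6) gives
$$g'(\mathbf1)=g'(0,1,1)=g(0,1,1)=(1-m)g(\mathbf1),$$
and likewise $(\Theta g)(\mathbf1)=(1-m)g'(\mathbf1)$.

By uniqueness, both $S$ and $\Theta$ commute with $\delta$. The eigenvalues of $\Theta$ on $A_m$ are therefore $(m-1-3j)^2$ for $0\le j\le m/3$. They are distinct, because the numbers $m-1-3j$ are at least $-1$ and are congruent modulo $3$. An eigenvector $b_m$ for $j=0$ lies outside $\delta A_{m-3}$, which gives the basis.

Finally, introduce an unknown for each polynomial and each difference used in these definitions. Every condition is then a homogeneous equation or a degree bound, since vanishing on a line or plane is a degree bound. All unknowns are determined by $g$. Those without a prescribed bound automatically satisfy $(2,1,0)$ for $(\deg_1,\deg_2,\deg_3)$, and the bound $0$ for the degrees that measure vanishing. This proves realizability. ∎

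## VI. Encoding Trees in Linear Equations

A *separated system* has finitely many unknown formal series, each in a prescribed subset of the variables $X_1,\dots,X_h$. It has finitely many linear equations, with zero right-hand side and coefficients in $\mathbb Q[s,w,X]$. We fix $s\in\mathbb N_0$ and let the coefficients of the unknowns depend on $w$.

A series $\sum c_m(w)X^m$ is *rapid* if each $c_m$ is a polynomial and
$$\sup_{w\in\mathbb C,\,|w|\le R}\ \sum_m|c_m(w)|e^{R|m|^6}<\infty\quad\text{for all }R>0.$$
It is *moderate* if each $c_m$ is analytic on $\mathbb R$ and, for each real $w$, there is $C_w$ with $|c_m(w)|\le e^{C_w(1+|m|)^5}$ for all $m$.

Consider linear operators on series that act monomial by monomial and depend polynomially on $w$. Such an operator $P$ is *expressible of order* $\kappa$ if two conditions hold:

- For each $w$, the solutions of a fixed separated system are exactly the tuples $(\varphi,P\varphi,P_1\varphi,\dots,P_r\varphi)$, with $P_i$ operators of the same kind.
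- Each of $P,P_1,\dots,P_r$ maps a monomial of degree $n$ to a polynomial of degree at most $C(n+1)$ and norm at most $(2+|w|)^{C(n+1)^\kappa}$.

Multiplication by an element of $\mathbb Q[w,X]$ has order $0$. Sums and compositions have the larger of the two orders. Further variables can be adjoined to all the unknowns as passive parameters. If $\kappa\le6$, then $P$ and all $P_i$ preserve rapid series.

**Lemma VI.1** *(Expressible Operators):* Let $X$ be one of the variables.

(a) Substituting for $X$ a nonconstant monomial in other variables is expressible of order $1$.

(b) The Euler operator $X\partial_X$ is expressible of order $1$.

(c) For $c\in\{w,\frac12\}$, the operator that multiplies $X_1^{m_1}\cdots X_\kappa^{m_\kappa}$ by $c^{m_1\cdots m_\kappa}$ is expressible of order $\kappa$.

*Proof:* (a) Let $\mu$ be the monomial. Use the equation $\varphi-\psi=(X-\mu)\chi$, with $\psi$ independent of $X$. It forces $\psi=\varphi|_{X=\mu}$ and determines $\chi$. For $\varphi=X^m$, we get $\chi=\sum_{l<m}X^{m-1-l}\mu^l$, which gives the bounds.

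(b) With a new variable $Y$, use
$$\varphi-\psi_0-(X-Y)\psi_1=(X-Y)^2\chi,$$
where $\varphi$ is independent of $Y$ and $\psi_0,\psi_1$ are independent of $X$. This forces $\psi_0=\varphi(Y)$ and $\psi_1=\varphi'(Y)$, and determines $\chi$. For $\varphi=X^m$, the norm of $\chi$ is at most $m^2$. Rename $Y$ as $X$ in $\psi_1$ using (a), and multiply by $X$.

(c) Start from multiplication by $c$ and use induction on $\kappa$. Let $\Omega$ be the diagonal operator already constructed, and let $X=X_{\kappa+1}$. Use
$$\varphi-\psi=(X-Y\Omega)\chi,$$
with $\varphi=\sum\varphi_mX^m$ independent of the new variable $Y$, and $\psi$ independent of $X$. Since $\Omega$ is a scalar on each monomial in the other variables, the unique solution is
$$\psi=\sum_mY^m\Omega^m\varphi_m,\qquad\chi=\sum_m\sum_{l<m}X^{m-1-l}Y^l\Omega^l\varphi_m.$$
In degree $n$, the operator $\Omega$ is iterated at most $n$ times, so the order increases by at most one. Finally, rename $Y$ as $X$ in $\psi$. ∎

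We now build a system whose solutions are flows on a tree. Flow that waits forever at a node $p$ grows too fast once $w>2^p$. Only flow that keeps descending is acceptable for every $w$.

**Theorem VI.2** *(Separated Systems Detect Infinite Branches):* For every $\Sigma^1_1$ set $H'\subseteq\mathbb N_0$, there is a separated system such that:

(a) if $s\in H'$, it has a nonzero rapid solution;

(b) if $s\notin H'$, its only moderate solution is zero.

*Proof:* Take the trees $\mathcal T_s$ from (F1). Let $\langle u,v\rangle=\frac12(u+v)(u+v+1)+v$ be Cantor's bijection $\mathbb N_0^2\to\mathbb N_0$. Write each $n\geq1$ as
$$n=1+\langle p,\langle a,y\rangle\rangle .$$
Call $n$ a *child* of $p$, and note that $p<n$. Define $\operatorname{word}(n)$ by appending $a$ to $\operatorname{word}(p)$, with $\operatorname{word}(0)$ empty.

By (F2), there is an integer polynomial $P$ such that $\operatorname{word}(p)a\in\mathcal T_s$ if and only if $P(s,p,a,y_1,\dots,y_l)=0$ for some $y_i\in\mathbb N_0$. Decode $y$ as $(y_1,\dots,y_l)$ by iterated pairing. Then $n=I(p,a,y_1,\dots,y_l)$ for a polynomial bijection $I$ onto $\mathbb N$, and $I\ge p+a+\sum y_i$. Call $n$ *admissible* if $P$ vanishes at its decoded values. Set
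$$Q=P^2+\Big(I-p-a-\sum y_i-r\Big)^2.$$

Let $G$ be an unknown series in $Z_0,\dots,Z_{l+2}$, whose exponents we name $(p,a,y_1,\dots,y_l,r)$. Impose
$$Q(s,Z_0\partial_{Z_0},\dots,Z_{l+2}\partial_{Z_{l+2}})\,G=0. \tag{7}$$
This allows exactly one monomial for each admissible $n$, and that monomial has total degree $n$. Denote its coefficient by $e_n$, and put $e_n=0$ for inadmissible $n\geq1$. Let $e_0$ be a further unknown that depends on none of the series variables.

Take new variables $U,X_1,\dots,X_5$, and write $\bar X=X_1\cdots X_5$. Let $\Omega$ multiply $U^pX_1^{m_1}\cdots X_5^{m_5}$ by $(2^{-p}w)^{m_1\cdots m_5}$. By Lemma VI.1(c), it is expressible of order $6$. For an unknown series $F$ in these six variables, impose
$$F=\Omega(\bar XF)+e_0+G(U\bar X,\dots,U\bar X)-G(U\bar X,\bar X,\dots,\bar X). \tag{8}$$

By Lemma VI.1, equations (7) and (8) become a separated system once auxiliary unknowns are added. These depend linearly on $(e_0,F,G)$, and they are rapid when that triple is rapid.

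Solving (8) recursively shows that $F=\sum c_{p,n}U^p\bar X^n$, with $c_{p,-1}=0$ and
$$c_{p,n}=(2^{-p}w)^{n^5}c_{p,n-1}+e_p\,[n=p]-e_n\,[n\text{ is a child of }p]. \tag{9}$$
Brackets denote indicators.

(a) An infinite branch gives $0=n_0<n_1<\cdots$, with each $n_{i+1}$ an admissible child of $n_i$. For $j\ge1$, let $p_j$ be the largest $n_i$ less than $j$, and set
$$\gamma_n=\prod_{j=1}^n(2^{-p_j}w)^{j^5}.$$
Put $e_{n_i}=\gamma_{n_i}$ and $c_{n_i,n}=\gamma_n$ for $n_i\le n<n_{i+1}$. Set all other coefficients to zero. This solves (7) and (9), with $e_0=1$. Since $p_j\to\infty$, for every $R>0$ we have
$$n^{-6}\log\sup_{|w|\le R}|\gamma_n|\to-\infty .$$
The monomials carrying $\gamma_n$ have degree at most $6n$, so the solution is rapid.

(b) Take a moderate solution with $e_p\not\equiv0$ for some $p$. Suppose that $e_n\equiv0$ for every child $n$ of $p$. By analyticity, there is a real $w>2^{p+1}$ with $e_p(w)\ne0$. Then (9) gives
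$$|c_{p,n}(w)|\ge|e_p(w)|\,2^{(p+1)^5+\dots+n^5},$$
which contradicts moderation.

So some child $n$ has $e_n\not\equiv0$, and this child is admissible. Repeating the argument produces an infinite branch of $\mathcal T_s$. If $s\notin H'$, all $e_p$ must therefore vanish. Then $G$, $F$ and the auxiliary unknowns vanish too. ∎

## VII. Complexity of the Koopman Spectrum

We combine the preceding sections. The operator $S$ plays the role of each variable $X_i$, and $\Theta$ passes the parameter $s$ from the eigenvalue to the equations.

**Theorem VII.1** *(Every $\Sigma^1_1$ Set Is Encoded in a Koopman Spectrum):* Let $H\subseteq\mathbb N$ be $\Sigma^1_1$. There are a polynomial map $T:\mathbb R^n\to\mathbb R^n$ with rational coefficients and a computable sequence of rationals $\lambda_a$ such that:

(a) if $a\in H$, then $\lambda_a$ has an entire eigenfunction;

(b) if $a\notin H$, then $\lambda_a\notin\operatorname{Sp}(T)$.

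*Proof:* Define $R_0=1$ and, for $a\ge1$,
$$L_a=2R_{a-1}+3,\qquad R_a=5^{L_a^5},\qquad N_a=2R_a+2.$$
Apply Theorem VI.2 to the $\Sigma^1_1$ set $H'=\{R_a^2:a\in H\}$. Write the resulting system as $\sum_\nu a_{\mu\nu}(s,w,X)\varphi_\nu=0$, in variables $X_1,\dots,X_h$.

*The degree system.* Its variables are $w$ and $h+2$ blocks $t^{(1)},\dots,t^{(h)},t',t''\in\mathbb R^3$. Use the weighted degrees of Section V in each block, with weight zero on all other variables.

For each $\varphi_\nu$, introduce an unknown $g_\nu$ with bounds $(1,0,0)$ in every block. If $\varphi_\nu$ may not depend on $X_i$, use the bounds $(0,0,0)$ in block $i$ instead. Impose
$$\sum_\nu a_{\mu\nu}(\Theta'+\Theta'',w,S_1,\dots,S_h)\,g_\nu=0. \tag{10}$$
Here $S_i$ acts on $t^{(i)}$, and $\Theta',\Theta''$ act on $t',t''$.

Expand (10) into monomials in these operators, and realize each application by Proposition V.2. In the other blocks, each new unknown inherits the bounds of the unknown being acted on. All remaining bounds on orders of vanishing are $0$. This gives a degree system whose additional unknowns are determined linearly by the $g_\nu$.

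Add two more degrees, with bound $0$ for all unknowns. The first, $\deg_+$, is the total degree in $(t',t'')$. The second, $\deg_-$, is minus the order of vanishing along
$$W=\{t'\in\mathbb Rv,\ t''\in\mathbb Rv\}.$$
Let $T$ be the map (3) for this system, let $q_\pm$ be the primes attached to $\deg_\pm$, and set
$$\lambda_a=q_0\,q_+^{N_a}\,q_-^{-L_a}.$$
By Theorem IV.3, we must study solutions in which every unknown has degree at most $N_a$ in $(t',t'')$ and vanishes to order at least $L_a$ along $W$.

*Decoupling.* The polynomials
$$\beta=\delta(t')^{j'}b_{m'}(t')\,\delta(t'')^{j''}b_{m''}(t'') \tag{11}$$
form an eigenbasis of $\Theta'+\Theta''$ on $A\otimes A$, with eigenvalues $s_\beta=(m'-1)^2+(m''-1)^2$. By Proposition V.2, each $g_\nu$ has a unique formal expansion
$$g_\nu=\sum_{\beta,j,m}c_{\nu,\beta,j,m}(w)\ \beta\prod_{i=1}^h(\delta^{j_i}S^{m_i}1)(t^{(i)}).$$
The bounds $(0,0,0)$ in block $i$ mean that only $m_i=0$ occurs, because $A\cap B=\mathbb C[\delta]$. Hence (10) says exactly that, for each $(\beta,j)$, the series $\sum_mc_{\nu,\beta,j,m}X^m$ solve the separated system with $s=s_\beta$.

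*The case $a\notin H$.* Suppose that a nonzero analytic solution exists. Its Taylor terms in the block variables are analytic functions of $w$ with values in finite-dimensional spaces. The linear constraints on them hold near $w=0$, and thus for all real $w$. So the decoupling is valid for every real $w$, with analytic coefficients.

For fixed $w$, the Taylor series in the block variables converges near the origin, so its terms grow at most exponentially. By Lemma A.1, the series attached to each $(\beta,j)$ are moderate. Theorem VI.2(b) shows that only $\beta$ with $s_\beta\in H'$ occur.

The bound on $\deg_+$ gives $s_\beta\le2N_a^2<R_{a+1}^2$. Since $a\notin H$, we obtain $s_\beta\le R_{a-1}^2$, and hence $m',m''\le R_{a-1}+1$.

Some $g_\nu$ is nonzero. Take the coefficient of a monomial in the variables other than $t',t''$, and a nonzero bihomogeneous component of that coefficient. This is a combination of the polynomials (11), and it vanishes to order at least $L_a$ along $W$. Divide it by the smallest powers of $\delta(t')$ and $\delta(t'')$ that occur. The order of vanishing is unchanged, because $\delta(v)\neq0$. But the quotient is a nonzero polynomial of degree at most $2R_{a-1}+2<L_a$, a contradiction.

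*The case $a\in H$.* By Jacobi's two-square formula, $5^{2e}$ has $4(2e+1)$ representations as a sum of two integer squares. So at least $L_a^5$ pairs $(m',m'')$, with entries between $1$ and $R_a+1$, satisfy
$$(m'-1)^2+(m''-1)^2=R_a^2.$$
At least one ninth of these pairs share the same residues modulo $3$. Multiplying by powers of $\delta$ brings the corresponding products $b_{m'}b_{m''}$ to a common bidegree, of total degree at most $N_a$. They span a space $\mathcal G$ of dimension at least $L_a^5/9$.

Let $\varphi_\nu=\sum c_{\nu,m}(w)X^m$ be a nonzero rapid solution for $s=R_a^2$. For $\Gamma\in\mathcal G$, put
$$g_\nu=\Gamma(t',t'')\sum_mc_{\nu,m}(w)\prod_i(S^{m_i}1)(t^{(i)}).$$
This solves (10). By Lemma A.1 and rapidity, these functions and all the additional unknowns are entire.

Each unknown is the product of a series in the other variables and a form in $(t',t'')$. That form has the bidegree of $\Gamma$ and depends linearly on $\Gamma$. Making it vanish to order $L_a$ along $W$ takes at most $L_a^4$ linear conditions, since the exponents of the four normal coordinates determine a monomial of given bidegree.

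The number $\rho$ of unknowns does not depend on $a$. If $L_a>9\rho$, some nonzero $\Gamma$ satisfies all these conditions, and Theorem IV.3(a) gives an entire eigenfunction. For the finitely many remaining $a\in H$, redefine $\lambda_a=1$, for which the constants are eigenfunctions. ∎

**Theorem VII.2** *(Exact Complexity):* For every polynomial map $T:\mathbb R^n\to\mathbb R^n$ with rational coefficients, $\operatorname{Sp}(T)\cap\mathbb Q$ is $\Sigma^1_1$. For some such map, it is $\Sigma^1_1$-complete.

*Proof:* A function $f:\mathbb Q^n\to\mathbb C$ extends to an analytic function if and only if, for every rational box, there is $C\in\mathbb N$ such that
$$|\Delta_\epsilon^\alpha f(\xi)|\le C^{|\alpha|+1}\alpha!\,\epsilon^{|\alpha|} \tag{12}$$
for all finite differences with rational step $\epsilon>0$ and rational nodes in the box. Necessity follows from Cauchy's estimates. Conversely, (12) gives a locally Lipschitz extension whose distributional derivatives satisfy the bounds that characterize analyticity.

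Conditions (12), $f\neq0$, and $f(T\xi)=\lambda f(\xi)$ on $\mathbb Q^n$ are arithmetical in a sequence coding $f$. This proves the first statement. For the second, take $H$ complete in Theorem VII.1. ∎

For the rest of the section, $T$ is the map obtained from a complete set $H$. The next two results answer the questions of Section III.

**Corollary VII.3** *(No Catalogue Captures All Eigenvalues):* For every computable catalogue, infinitely many rational eigenvalues of $T$ have an entire eigenfunction but no eigenfunction in the catalogue.

*Proof:* Enumerate $\mathbb Q^n$ as $\xi_1,\xi_2,\dots$. By compactness of $[0,1]^j$, the catalogue contains an eigenfunction for $\lambda$ if and only if there are $j,l,r\in\mathbb N$ such that, for all $m$,
$$\min_\theta\Big[\big(\tfrac1r-|F_j(\theta,\xi_l)|\big)_++\sum_{i\le m}|F_j(\theta,T\xi_i)-\lambda F_j(\theta,\xi_i)|\Big]=0 .$$
These minima are uniformly computable reals. So the indices $a$ for which the catalogue captures $\lambda_a$ form an arithmetical subset of $H$. Since $H$ is not arithmetical, this subset omits infinitely many elements of $H$. The $\lambda_a$ are distinct for large $a$. ∎

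**Corollary VII.4** *(No Finite Number of Limits Suffices):* There are no $r\in\mathbb N$ and computable $\Psi:\mathbb Q\times\mathbb N^r\to\mathbb Q$ such that
$$\lim_{n_r\to\infty}\cdots\lim_{n_1\to\infty}\Psi(\lambda,n_1,\dots,n_r)=[\lambda\in\operatorname{Sp}(T)]\qquad\forall\lambda\in\mathbb Q.$$

*Proof:* A limit exceeds a rational $c$ if and only if, for some rational $c'>c$, all sufficiently late terms exceed $c'$. By induction on $r$, the set on which the iterated limit exceeds $1/2$ is arithmetical. This contradicts Theorem VII.2 and (F1). ∎

**Remark VII.5** *(Noncompactness Is Necessary):* Suppose that a polynomial map with rational coefficients sends a compact rational box into itself, and consider observables analytic near that box. Then a single constant $C$ suffices in (12). Once $C$ and a normalization $|f(\xi_l)|\ge1/r$ are fixed, the eigenfunction conditions are closed conditions on a compact product of discs. They can be satisfied if and only if each finite subset of them can. The rational spectrum is then arithmetical, so Theorem VII.2 has no completeness analogue in that setting.

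## VIII. Conclusions

We have determined the worst-case complexity of the rational Koopman eigenvalues of a polynomial map with rational coefficients, for observables analytic on $\mathbb R^n$. One system attains the maximum. For that system, no computable scheme for enlarging or training analytic dictionaries reaches all eigenvalues, and no finite number of limits identifies them.

The result concerns exact eigenfunctions, and it does not restrict approximate invariance or $L^2$ spectral computations. The construction uses a saddle equilibrium and a very large dimension. It remains open how small the dimension and degree can be.

## Appendix

**Lemma A.1** *(Size of the Basis and Its Dual):* On $A_m$, a realizable map and its auxiliary maps have norm at most $e^{C(m+1)^3}$. The basis elements $\delta^jS^{m-3j}1$ of $A_m$, and the associated coordinate functionals, have norm at most $e^{C(m+1)^5}$.

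*Proof:* In degree $m$, the realizing system is a linear system in $O((m+1)^2)$ scalar unknowns. After clearing denominators, its coefficients are integers of size at most $e^{C(m+1)}$. The unknowns other than $g$ are determined by $g$, so their columns are linearly independent. Select an invertible square submatrix from these columns. By Cramer's rule, these unknowns are obtained from $g$ by a rational matrix whose numerators and common denominator are at most $e^{C(m+1)^3}$.

Iterating this estimate bounds the numerators and a common denominator of each $\delta^jS^{m-3j}1$ by $e^{C(m+1)^4}$. There are at most $m+1$ such vectors. Clear their denominators and apply Cramer's rule to a nonzero maximal minor. This bounds the coordinate functionals by $e^{C(m+1)^5}$. ∎
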